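# Redistribution Alongside a Private Market: An Envelope Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social planner redistributes in kind to consumers who have one-dimensional private types and can leave for a private market. I show that her optimal program is an envelope of programs designed as if that market did not exist. For quasilinear utility, under curvature conditions that hold automatically in the standard multiplicative model, this yields the optimal price schedule and its value in closed form. The formula allows arbitrary welfare weights, bunching, nonlinear private prices, and any price for topping up. With income effects, the envelope characterization holds for multiplicative types whenever topping up is banned or imposes a convex constraint. In that model, at a fixed cost of public funds, raising any consumer's welfare weight or private option weakly benefits every consumer. For the quasilinear model with a competitive market, I also compute the exact value of banning topping up, and show that a ban helps a consumer only if it leaves someone with higher demand no gain from the program.

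*JEL classification*: D47, D82, H21, H42

*Keywords*: in-kind redistribution, topping up, type-dependent outside options, income effects, ironing

## 1 Introduction

A family that is offered public housing can rent privately instead. A family that receives food assistance can buy more food with its own money. The designer of an in-kind program must anticipate both responses, and she can often decide whether the second one, *topping up*, is permitted. Currie and Gahvari (2008) observed that the literature had neither a general description of optimal programs nor a general comparison of the two regimes.

Kang and Watt (2026) made substantial progress on both questions. With utility $\theta v(q)-t$, they determine when the planner should intervene and when topping up changes her program. They also solve for the two programs and compare them when welfare weights are monotone in demand. Monotonicity lets them identify which consumers are on the verge of leaving, and hence guess the multipliers on the participation constraints. But need can be high both among those who can afford little care and among those who require a great deal. Quasilinearity, in turn, removes the income effects behind the classical case for public provision.

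The obstacle is an old one. Screening problems with type-dependent outside options have known optimality conditions (Jullien, 2000). To my knowledge, however, they have no general constructive solution comparable to ironing, except when payoffs are linear.

This paper gives such a solution for one-dimensional types and outside options that come from a price schedule. The planner first computes a family of *benchmark* programs that ignore the private market. She keeps those that no consumer would leave. She then gives each consumer the lowest utility that he obtains in any of them. The resulting program is incentive compatible and optimal.

The first main result makes this explicit for quasilinear utility, under curvature conditions that cover the Kang–Watt model. Let $P$ be the private price schedule. Let $p_\lambda(q)$ be the best price for the $q$th unit, sold on its own, when the consumer with the highest demand receives extra welfare weight $\lambda$. An optimal price schedule is then
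$$T^*(q)=\sup_{\lambda\ge0}\ \min_{z}\Big[P(z)+\int_z^q p_\lambda(y)\,dy\Big].$$
The formula places no shape restriction on welfare weights or on the type density. It determines free provision, bunching, and participation at once, and it comes with a formula for maximal welfare.

The second main result allows income effects. Utility is $\theta v(q)-w(t)$ with $w$ convex, and topping up is either banned or imposes a convex constraint. The problem no longer separates across units. Nevertheless, the optimum is the envelope of a two-parameter family of standard screening solutions. The proof rests on an exchange property of incentive-compatible mechanisms, which also shows that a higher welfare weight or a better private option for anyone weakly benefits everyone.

The third main result compares the regimes for arbitrary welfare weights, in the quasilinear model with a competitive market. It gives the exact welfare value of a ban on topping up. A ban weakly deepens every marginal subsidy that it does not turn into a marginal tax. Moreover, it can benefit a consumer only if it leaves some higher type with no gain over laissez-faire.

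### 1.1 Related Literature

The model builds on Kang and Watt (2026), which incorporates their working papers (2024a, 2024b). It uses welfare weights as in Dworczak, Kominers, and Akbarpour (2021). The economic questions go back to Nichols and Zeckhauser (1982), Besley and Coate (1991), and Blomquist and Christiansen (1998). With quasilinear utility, topping up at the market price amounts to a pointwise bound on consumption. That case can be solved by existing methods (Kang and Watt, 2024b; Corrao, Flynn, and Sastry, 2023), and I claim no novelty for it.

Type-dependent outside options are studied by Lewis and Sappington (1989), Maggi and Rodríguez-Clare (1995), Jullien (2000), and Martimort and Stole (2022). Allocations with a constant multiplier are already building blocks in this work, which assembles them explicitly under regularity conditions. Dworczak and Muir (2024) extend ironing to outside options in linear environments. Augias and Uhe (2025) treat linear environments through extreme points and derive comparative statics in the outside option. Here payoffs may be nonlinear and bunching is unrestricted. Unlike Jullien, I do not cover reservation utilities that no menu generates, or a planner who gains by excluding consumers.

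Pricing one unit at a time is due to Goldman, Leland, and Sibley (1984) and Nöldeke and Samuelson (2007). Augias (2026) connects it to the ironing of Myerson (1981) and Toikka (2011) through the order of Quah and Strulovici (2009), and Lemma 1(ii) below uses that argument. Taking envelopes of curves that behave like lines is an idea from generalized convexity (Beckenbach, 1937) and Perron's method. Exchanges that hold a sum fixed appear in Quah (2007). My contribution is to show that an envelope construction solves the screening problem with all of its incentive constraints in place.

### 1.2 Organization

Section 2 sets out the model. Sections 3 and 4 solve it without and with income effects. Section 5 compares the regimes, and Section 6 concludes. Appendix A contains the proofs.

## 2 Framework

### 2.1 Setup

Types $\theta\in\Theta=[\underline\theta,\bar\theta]\subset(0,\infty)$ have distribution $F$ with a continuous, positive density $f$. A consumer who receives $q\in[0,A]$ and pays $t$ has utility
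$$u(q,\theta)-w(t).$$
The function $u$ is concave in $q$ and satisfies $u(0,\theta)=0$. Its derivatives $u_q$, $u_\theta$, and $u_{q\theta}$ are continuous, with $u_q>0$ and $u_{q\theta}>0$. The disutility of payment $w:[0,\bar t)\to[0,\infty)$ is an increasing, convex, continuously differentiable bijection, where $\bar t\le\infty$. Each unit costs $c>0$ to produce.

**Private market.** A participant in the program can buy additional units at price $\rho\in(0,\infty]$. A ban on topping up corresponds to $\rho=\infty$.

A consumer can also leave the program and buy from a lower semicontinuous schedule $P:[0,A]\to[0,\infty]$ with $P(0)=0$. Since he can top up those purchases too, I assume that $P(y)\le P(z)+\rho(y-z)$ for $z<y$. His outside option is
$$U^P(\theta)=\max_q\,[u(q,\theta)-w(P(q))]\ge0,$$
where $w=\infty$ on $[\bar t,\infty]$.

### 2.2 Social Planner's Problem

A mechanism is deterministic. It assigns total consumption $q(\theta)$ and total payment $t(\theta)$, which give utility $U(\theta)$. It is *feasible* if, for all $\theta$ and $\theta'$,
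$$U(\theta)\ge u(q(\theta'),\theta)-w(t(\theta')),\tag{IC}$$
$$t(\theta)\ge0,\tag{LS}$$
$$U(\theta)\ge U^P(\theta),\tag{IR}$$
$$u_q(q(\theta),\theta)\le\rho\,w'(t(\theta))\quad\text{or}\quad q(\theta)=A.\tag{TU}$$
Constraint (LS) excludes cash handouts. Constraint (TU), which is void when $\rho=\infty$, says that nobody wants to add to his assigned bundle. Claim 1 in the appendix shows that (IC) and (TU) together also deter misreporting followed by topping up.

The planner has bounded, measurable welfare weights $\omega\ge0$ and a cost of public funds $\alpha>0$. She chooses a feasible mechanism to maximize
$$W=\int_\Theta\big\{\omega(\theta)U(\theta)+\alpha[t(\theta)-cq(\theta)]\big\}\,dF(\theta).$$
When $P(q)=cq$, assigning a consumer his private bundle is the same as letting him leave. For other $P$, the formulation treats the margin $P(q)-cq$ as public revenue, as with an existing tax.

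The model of Kang and Watt (2026) is the case $u=\theta v(q)$, $w(t)=t$, $P(q)=cq$, and $\rho\in\{c,\infty\}$.

## 3 Optimal Redistribution: Quasilinear Utility

**Assumption 1 (quasilinearity).** *The disutility of payment is $w(t)=t$, and:*

*(a) for $q<q'$, the ratio $u_{q\theta}(q',\theta)/u_{q\theta}(q,\theta)$ is nondecreasing in $\theta$;*

*(b) $(u_q-c)/u_{q\theta}$ is nonincreasing in $q$ for every $\theta$;*

*(c) $u_q/u_{q\theta}$ is nonincreasing in $q$ at $\theta=\underline\theta$.*

Parts (a) and (b) are a weak form of a curvature condition of Jullien (2000); see Augias (2026). Part (c) accommodates free provision. All three hold when $u=\theta v(q)$, and also when $u=\theta q+v(q)$. None involves $F$, $\omega$, or the private market.

### 3.1 Characterization of the Optimal Mechanism

Suppose that the $q$th unit were sold separately at price $p$. Its contribution to welfare would be
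$$R(q,p)=\int_{\{\theta:\,u_q(q,\theta)\ge p\}}\big\{\omega(\theta)[u_q(q,\theta)-p]+\alpha(p-c)\big\}\,dF(\theta).$$
Let $\bar p(q)=\min\{\rho,u_q(q,\bar\theta)\}$. For $\lambda\ge0$, let $p_\lambda(q)$ be the largest solution of
$$\max_{0\le p\le\bar p(q)}\ [R(q,p)-\lambda p].\tag{1}$$
The highest type is willing to buy every unit at these prices, so $\lambda$ acts as an extra welfare weight on him. Define
$$k(\lambda)=\max_{z\in[0,A]}\Big[\int_0^zp_\lambda(y)\,dy-P(z)\Big],\qquad T_\lambda(q)=\int_0^qp_\lambda(y)\,dy-k(\lambda).$$
Thus $k(\lambda)\ge0$ is the smallest uniform rebate that brings the benchmark schedule weakly below the private schedule at every quantity.

**Theorem 1.** *Under Assumption 1, it is optimal to let each consumer choose a best quantity from the schedule*
$$T^*(q)=\sup_{\lambda\ge0}T_\lambda(q)=\sup_{\lambda\ge0}\ \min_{z\in[0,A]}\Big[P(z)+\int_z^qp_\lambda(y)\,dy\Big].\tag{2}$$
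*Maximal welfare is*
$$W^*=\int_0^AR(q,p_0(q))\,dq-\int_0^\infty k(\lambda)\,d\lambda.\tag{3}$$

To see why an envelope appears, note that $p_\lambda$ falls with $\lambda$. The difference between two benchmarks is therefore monotone, as it is for two straight lines. Formula (2) is the convex minorant of $P$ with benchmarks in the role of lines. The rebates are only a device, since $T^*(0)=0$ and $T^*\ge0$.

Formula (3) prices the participation constraints. Its first term is what the planner could attain if she faced only the cap $\bar p$ on marginal prices. Its second term adds up the rebates that the private market forces on the benchmarks.

### 3.2 Discussion

When $P(q)=cq$ and $\rho=c$, every benchmark already lies below $P$. Then $k\equiv0$ and $T^*=T_0$, so each unit is priced separately. Under a ban, the planner can subsidize early units and recover the money on later ones. The envelope determines how far she takes this.

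In the Kang–Watt model, the optimal allocation is essentially unique. Formula (2) therefore yields the allocations in their Theorems 3 and 4 when $\omega$ is monotone. The following example has nonmonotone weights.

**Example.** Let $\theta$ be uniform on $[2,3]$, with $u=\theta q-q^2/2$, $A=1$, $c=2$, $P(q)=cq$, and $\alpha=1$. Let $\omega=2$ on $[2.4,2.6]$ and $\omega=0$ elsewhere. Under a ban, for $\lambda\le0.6$,
$$p_\lambda(q)-c=\begin{cases}(0.6-\lambda-q)/2,&q<0.2+\lambda,\\ (1-\lambda-q)/2,&q\ge0.2+\lambda.\end{cases}$$
The benchmark with $\lambda=0.3$ touches $P$ at both $q=0.3$ and $q=0.7$. Other benchmarks touch $P$ at each quantity outside this interval. The optimal subsidy is thus
$$cq-T^*(q)=\tfrac14\big(0.2-|q-0.5|\big)_+^2.$$
Middle types are subsidized, the neediest are bunched at $q=0.5$, and both tails buy privately. With $\rho=c$, the planner does not intervene.

The ban on cash is not essential to the method.

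**Remark 1.** *Suppose that Assumption 1 holds, payments may be negative, and $\mathbf E[\omega]\le\alpha$. Then Theorem 1 holds with $\lambda$ restricted to $[0,\alpha-\mathbf E[\omega]]$ in both (2) and (3).*

With $\omega=0$ and $\rho=\infty$, Remark 1 solves the classical problem of a profit-maximizing principal who must retain every type against a rival menu.

## 4 Optimal Redistribution: Income Effects

**Assumption 2 (multiplicative types).** *Utility from the good is $u=\theta v(q)$, with $v$ strictly concave. For each $\theta$, the set $Z(\theta)$ of pairs $(v(q),w(t))$ that satisfy (LS) and (TU) is convex.*

The convexity requirement holds for every $w$ when topping up is banned, and for every $\rho$ when $w$ is linear. It also holds for $v(q)=\log(1+q)$ and $w(t)=-\log(1-t/\bar t)$ when $A$ is large, since (TU) is then a linear inequality in $(v,w)$.

The assumption covers two familiar models.

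(i) **Privately known income.** A consumer with income $y$ and utility $v(q)-e^{-(y-t)}$ corresponds to $\theta=e^y$ and $w(t)=e^t-1$. A utilitarian planner has $\omega(\theta)=1/\theta$. With $\rho=\infty$, this is a problem of public provision with opting out.

(ii) **Tax reform.** Read $q$ as consumption and $t$ as earnings, and let $w(t)=t^\gamma$ with $\gamma\geq1$, $c=1$, and $\rho=\infty$. This is the Mirrlees (1971) model with isoelastic disutility of labor. If $P$ describes the existing tax schedule, the planner seeks the best reform that hurts no taxpayer, at a given value of revenue.

### 4.1 Characterization of the Optimal Mechanism

Under Assumption 2, welfare depends only on the utility profile $U$. An optimal profile exists, and any two differ by a constant (Claim 2). Let $U^*$ be the lowest one. If $w$ is strictly convex, it is the only one.

A *benchmark* is a utility profile that maximizes $W$ subject to (IC), (LS), (TU), and
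$$U(\underline\theta)\ge g_{\underline\theta},\qquad U(\bar\theta)\ge g_{\bar\theta},\tag{4}$$
for some nonnegative floors $g=(g_{\underline\theta},g_{\bar\theta})$. This problem makes no reference to $P$. A benchmark remains optimal when the floors are raised to its own endpoint values, so by Claim 2 those two values determine it.

**Theorem 2.** *Under Assumption 2, for every $\theta\in\Theta$,*
$$U^*(\theta)=\min\big\{B(\theta):\ B\text{ is a benchmark and }B\ge U^P\text{ on }\Theta\big\}.$$

Theorem 2 replaces a continuum of participation constraints with two numbers per consumer. The private market affects each consumer only as if the planner had made promises to the lowest and highest types. The minimizing benchmark also reproduces his bundle: it lies above $U^*$ and touches it at $\theta$, so every line supporting $U^*$ at $\theta$ supports the benchmark as well.

The result is not a consequence of concavity alone. Incentive compatibility requires utility profiles to be convex, and a minimum of convex functions usually is not. The proof handles this with an exchange. Given two mechanisms, form a third by taking the convex minorant of their minimum, and a fourth by keeping each type's total utility across the pair unchanged. Both new mechanisms are incentive compatible. Each type's new bundles also lie between his old ones, so they cost weakly less in total.

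### 4.2 Discussion

The exchange also gives global comparative statics.

**Proposition 1.** *Under Assumption 2, consider two environments that differ only in $(\omega,\alpha,P)$. If $\omega_2/\alpha_2\ge\omega_1/\alpha_1$ and $U^{P_2}\ge U^{P_1}$ pointwise, then $U_2^*\ge U_1^*$ pointwise.*

Kang and Watt (2026) point out that, without topping up, higher welfare weights can lower some consumers' quantities. Proposition 1 shows that these consumers are always compensated. Likewise, cheaper private housing at the top of the market never hurts public tenants at the bottom once the planner has reoptimized. Both conclusions hold the cost of funds fixed. They need not hold under a fixed budget.

## 5 Allowing vs. Banning Top-Ups

Return to Assumption 1, and let the market be competitive, so that $P(q)=cq$. In this section, $p_\lambda$, $k$, $T^*$, $U^*$, and $W^*$ refer to the solution in Theorem 1 under a ban. The subscript TU refers to that solution when $\rho=c$. In particular, $p_{\rm TU}(q)$ is the largest maximizer of $R(q,\cdot)$ on $[0,\min\{c,u_q(q,\bar\theta)\}]$.

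**Theorem 3.** *Suppose that Assumption 1 holds and $P(q)=cq$.*

*(i) The value of a ban is*
$$W^*-W_{\rm TU}=\int_0^A\big[R(q,p_0(q))-R(q,p_{\rm TU}(q))\big]\,dq-\int_0^\infty k(\lambda)\,d\lambda.$$

*(ii) For almost every $q$, either $T^{*\prime}(q)\le p_{\rm TU}(q)$ or $T^{*\prime}(q)>c$.*

*(iii) If $U^*(\theta)>U_{\rm TU}(\theta)$, then $U^*(\theta')=U^P(\theta')$ for some $\theta'>\theta$.*

### 5.1 How Much Is a Ban Worth?

Part (i) gives the number to be set against enforcement costs. The first integral is the value of being able to price units above cost. The second is the portion of that value lost because consumers can still leave.

Part (ii) describes how the planner uses a ban. She never responds by merely trimming a marginal subsidy. Each unit is either subsidized at least as heavily as before or priced above cost.

### 5.2 Who Gains from a Ban?

By part (iii), the highest type never gains from a ban. More generally, a consumer gains only if benefits are phased out completely for someone above him.

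Call a program *universal* if every consumer strictly prefers it to laissez-faire. If the optimal program under a ban is universal, then every consumer, including the one with the highest welfare weight, weakly prefers the optimal program with topping up. Any advantage of the ban is then purely budgetary. Thus a ban can serve the interests of recipients only in a program that is not universal.

## 6 Concluding Remarks

In the environments studied here, a planner who can solve standard screening problems can also design a program alongside any private price schedule. She needs no advance knowledge of who will participate or who will be bunched.

Several limits remain. Types are one-dimensional, private prices do not respond to the program, and the planner can replicate private trades. With income effects, the benchmarks generally lack a closed form, and I have not extended Theorem 3 to that case. The exchange argument uses the ordering of types, so a theory for many goods would need another idea.

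## References

Augias, V. (2026): "Ironing without Concavity," arXiv:2612.15823.

Augias, V., and L. Uhe (2025): "The Economics of Convex Function Intervals," arXiv:2510.20907.

Beckenbach, E. F. (1937): "Generalized Convex Functions," *Bulletin of the American Mathematical Society*, 43.

Besley, T., and S. Coate (1991): "Public Provision of Private Goods and the Redistribution of Income," *American Economic Review*, 81.

Blomquist, S., and V. Christiansen (1998): "Topping Up or Opting Out? The Optimal Design of Public Provision Schemes," *International Economic Review*, 39.

Corrao, R., J. P. Flynn, and K. A. Sastry (2023): "Nonlinear Pricing with Underutilization: A Theory of Multi-Part Tariffs," *American Economic Review*, 113.

Currie, J., and F. Gahvari (2008): "Transfers in Cash and In-Kind: Theory Meets the Data," *Journal of Economic Literature*, 46.

Dworczak, P., S. D. Kominers, and M. Akbarpour (2021): "Redistribution Through Markets," *Econometrica*, 89.

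Dworczak, P., and E. V. Muir (2024): "A Mechanism-Design Approach to Property Rights," working paper.

Goldman, M. B., H. E. Leland, and D. S. Sibley (1984): "Optimal Nonuniform Prices," *Review of Economic Studies*, 51.

Jullien, B. (2000): "Participation Constraints in Adverse Selection Models," *Journal of Economic Theory*, 93.

Kang, Z. Y., and M. Watt (2024a): "Optimal In-Kind Redistribution," arXiv:2409.06112.

Kang, Z. Y., and M. Watt (2024b): "Optimal Redistribution Through Subsidies," working paper.

Kang, Z. Y., and M. Watt (2026): "Topping Up and Optimal Redistribution," arXiv:2606.28919.

Lewis, T. R., and D. E. M. Sappington (1989): "Countervailing Incentives in Agency Problems," *Journal of Economic Theory*, 49.

Maggi, G., and A. Rodríguez-Clare (1995): "On Countervailing Incentives," *Journal of Economic Theory*, 66.

Martimort, D., and L. A. Stole (2022): "Participation Constraints in Discontinuous Adverse Selection Models," *Theoretical Economics*, 17.

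Milgrom, P., and I. Segal (2002): "Envelope Theorems for Arbitrary Choice Sets," *Econometrica*, 70.

Mirrlees, J. A. (1971): "An Exploration in the Theory of Optimum Income Taxation," *Review of Economic Studies*, 38.

Myerson, R. B. (1981): "Optimal Auction Design," *Mathematics of Operations Research*, 6.

Nichols, A. L., and R. J. Zeckhauser (1982): "Targeting Transfers through Restrictions on Recipients," *American Economic Review*, 72.

Nöldeke, G., and L. Samuelson (2007): "Optimal Bunching without Optimal Control," *Journal of Economic Theory*, 134.

Quah, J. K.-H. (2007): "The Comparative Statics of Constrained Optimization Problems," *Econometrica*, 75.

Quah, J. K.-H., and B. Strulovici (2009): "Comparative Statics, Informativeness, and the Interval Dominance Order," *Econometrica*, 77.

Toikka, J. (2011): "Ironing without Control," *Journal of Economic Theory*, 146.

## A Proofs of Main Results

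### A.1 Preliminary Analysis

By single crossing and the envelope theorem (Milgrom and Segal, 2002), (IC) implies that $q(\cdot)$ is nondecreasing and that
$$U(\theta)=U(\underline\theta)+\int_{\underline\theta}^\theta u_\theta(q(s),s)\,ds.$$

**Claim 1.** *Let a mechanism satisfy (IC), (LS), and (TU), and write $\underline q=q(\underline\theta)$. Define $T$ on $[\underline q,A]$ and $x$ on $(\underline q,A]$ by*
$$w(T(z))=\max_{\theta\in\Theta}[u(z,\theta)-U(\theta)],\qquad x(z)=\sup\{\theta:q(\theta)<z\}.$$
*Then $T(q(\theta))=t(\theta)$ for all $\theta$. For almost every $z$, we have $w'(T(z))T'(z)=u_q(z,x(z))$ and $T'(z)\le\rho$. No type gains by misreporting and then topping up.*

*Proof.* The identity $T(q(\theta))=t(\theta)$ follows from (IC). The function $T$ is continuous and increasing. It is positive and locally Lipschitz on $(\underline q,A]$.

The maximand has $\theta$-derivative $u_\theta(z,\theta)-u_\theta(q(\theta),\theta)$. This is positive below $x(z)$ and nonpositive above it. Hence $x(z)$ is a maximizer, which gives the formula for $T'$ wherever $T$ is differentiable.

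If $\rho<\infty$ and $q(\theta)<z$, then
$$u_q(z,\theta)\le u_q(q(\theta),\theta)\le\rho w'(t(\theta))\le\rho w'(T(z)).$$
Taking the supremum over such $\theta$ gives $T'\le\rho$. Topping up any assigned bundle to a quantity $z$ therefore costs at least $T(z)$ in total. By the definition of $T$, this gives type $\theta$ at most $U(\theta)$. ∎

### A.2 Proof of Theorem 1

To represent prices below $u_q(q,\underline\theta)$, add fictitious types $x\in[0,\underline\theta)$ with $f(x)=0$ and $u(q,x)=(x/\underline\theta)u(q,\underline\theta)$. Each price in $[0,\bar p(q)]$ then equals $u_q(q,x)$ for a unique $x$ in an interval $[0,\bar x(q)]$. Since $u$ is concave in $q$, the bound $\bar x$ is nondecreasing. Define $x_\lambda(q)$ by $p_\lambda(q)=u_q(q,x_\lambda(q))$.

**Lemma 1.**

*(i) The price $p_\lambda(q)$ is nonincreasing in $\lambda$, and there is $\Lambda<\infty$ such that $p_\lambda\equiv0$ for $\lambda\ge\Lambda$.*

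*(ii) The type $x_\lambda(q)$ is nondecreasing in $q$.*

*(iii) For $p\in[0,\bar p(q)]$,*
$$R(q,p)\le R(q,p_0(q))-\int_0^\infty(p_s(q)-p)_+\,ds,\tag{5}$$
*with equality if $p$ solves (1) for some $\lambda\ge0$.*

*Proof.* Let $h(q,x)$ be the objective in (1) at $p=u_q(q,x)$. It is absolutely continuous in $x$, with $h_x=-u_{q\theta}J$, where
$$J(q,x)=\alpha f(x)\frac{u_q(q,x)-c}{u_{q\theta}(q,x)}+\int_x^{\bar\theta}(\omega-\alpha)\,dF+\lambda.$$

(i) Adding the two optimality inequalities shows that any solution of (1) at a larger $\lambda$ is at most any solution at a smaller $\lambda$. The first two terms of $J$ are uniformly bounded. Hence $J>0$ everywhere for large $\lambda$, and the maximizer is then $x=0$.

(ii) Fix $q<q'$ and let $r(s)=u_{q\theta}(q',s)/u_{q\theta}(q,s)$. By parts (a) and (c) of Assumption 1, $r$ is positive and nondecreasing on $[0,\bar\theta]$. By part (b), $J$ is nonincreasing in $q$, so $h_x(q',s)\ge r(s)h_x(q,s)$.

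Put $x=x_\lambda(q)$. Optimality gives $\int_y^xh_x(q,s)\,ds\ge0$ for all $y\le x$. Since $r$ is a nonnegative mixture of indicators of upper intervals,
$$h(q',x)-h(q',y)\ge\int_y^xr(s)h_x(q,s)\,ds\ge0\qquad\text{for all }y\le x.$$
As $x\le\bar x(q')$, the largest maximizer at $q'$ is at least $x$.

(iii) The value $M(\lambda)$ of (1) is convex and Lipschitz in $\lambda$, with derivative $-p_\lambda(q)$ almost everywhere. Thus, for every $\lambda\ge0$,
$$R(q,p)\le M(\lambda)+\lambda p=R(q,p_0(q))-\int_0^\lambda(p_s(q)-p)\,ds.\tag{6}$$
Choose $\lambda=\sup\{s:p_s(q)>p\}$, or $\lambda=0$ if this set is empty. This gives (5).

If $p$ solves (1) at some $\lambda$, then (6) is an equality at that $\lambda$. In addition, $p_s(q)\ge p$ for $s<\lambda$ and $p_s(q)\le p$ for $s>\lambda$. Hence (5) is an equality. ∎

**Lemma 2.** *For every feasible mechanism, there is a Lipschitz function $T$ on $[0,A]$ with $T(0)=0$, $T\le P$, and $0\le T'\le\bar p$ almost everywhere, such that*
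$$W=\int_0^AR(z,T'(z))\,dz.\tag{7}$$

*Proof.* On $[\underline q,A]$, take $T$ from Claim 1. It satisfies the bounds on $T'$, and (IR) gives $T\le P$. For $z<\underline q$, set
$$T(z)=\max\Big\{0,\ t(\underline\theta)-\int_z^{\underline q}\min\{\rho,u_q(s,\underline\theta)\}\,ds\Big\}.\tag{8}$$
By (LS), the two pieces meet continuously at $\underline q$.

By concavity, there is $y\in[z,\underline q]$ such that the integrand in (8) equals $\rho$ on $(z,y)$ and $u_q$ on $(y,\underline q)$. The second entry in (8) therefore equals
$$u(y,\underline\theta)-U(\underline\theta)-\rho(y-z)\le P(y)-\rho(y-z)\le P(z).$$
(If $\rho=\infty$, then $y=z$ and the terms in $\rho$ are omitted.) Hence $T\le P$ everywhere, and $T(0)=0$.

Since $t(\theta)=T(q(\theta))$,
$$W=\int_\Theta\int_0^{q(\theta)}\big\{\omega(\theta)[u_q(z,\theta)-T'(z)]+\alpha[T'(z)-c]\big\}\,dz\,dF(\theta).$$
For almost every $z$, the sets $\{\theta:q(\theta)\ge z\}$ and $\{\theta:u_q(z,\theta)\ge T'(z)\}$ agree up to an $F$-null set. Indeed, both are $\Theta$ if $z<\underline q$, and both are $[x(z),\bar\theta]$ up to an endpoint if $z>\underline q$. Fubini's theorem gives (7). ∎

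**Upper bound.** Let $T$ be as in Lemma 2. For every $s\ge0$,
$$\int_0^A(p_s-T')_+\,dq\ \ge\ \max_z\Big[\int_0^zp_s\,dq-T(z)\Big]\ \ge\ k(s).\tag{9}$$
Apply (5) with $p=T'(q)$, integrate over $q$, and use Tonelli's theorem and (9). This shows that $W$ is at most the right side of (3).

**Feasibility.** Each $T_\lambda$ lies below $P$, so $T^*\le P$. Since $T_\Lambda\equiv0$, we have $T^*\ge0$, and hence $T^*(0)=0$. The inequalities $0\le T_\lambda(y)-T_\lambda(z)\le\int_z^y\bar p$, for $z<y$, pass to the supremum. Thus $T^*$ is Lipschitz with slope at most $\rho$. Any selection of best quantities from $T^*$ therefore satisfies (IC), (LS), (IR), and (TU).

**Attainment.** Fix $q$. Choose $\lambda_n\in[0,\Lambda]$ with $T_{\lambda_n}(q)\to T^*(q)$. Pass to a subsequence along which $\lambda_n$ converges to some $\lambda(q)$ and $x_{\lambda_n}(q)$ converges to some $x^*(q)$.

By Lemma 1(ii), $q$ is a best quantity for type $x_{\lambda_n}(q)$ under $T_{\lambda_n}$. Using $T^*\ge T_{\lambda_n}$ and taking limits gives
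$$T^*(z)-T^*(q)\ge u(z,x^*(q))-u(q,x^*(q))\qquad\text{for all }z.\tag{10}$$
By (10) and single crossing, $x^*$ is nondecreasing. Also by (10), $T^{*\prime}(q)=u_q(q,x^*(q))$ almost everywhere. Type $\theta$ therefore buys the units with $x^*(q)<\theta$ and declines those with $x^*(q)>\theta$. The Fubini argument in Lemma 2 then shows that (7) holds for $T^*$.

It remains to show that (5) and (9) are equalities for $T^*$. By continuity of $R(q,\cdot)$, the price $u_q(q,x^*(q))$ solves (1) at $\lambda(q)$. So (5) is an equality for almost every $q$.

For (9), fix $s$ and consider
$$D=T_s-T^*=\inf_{\lambda\ge0}(T_s-T_\lambda).$$
Each function in the infimum is monotone by Lemma 1(i). Hence $D$ is quasiconcave. It is also Lipschitz, so
$$\int_0^A(D')_+\,dq=\max D-D(0).$$
We have $D\le0$ everywhere. At a point $z$ that attains $k(s)$, we have $T_s(z)=P(z)\ge T^*(z)$. Thus $\max D=0$. Since $D(0)=-k(s)$, the integral equals $k(s)$, as required. ∎

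**Proof of Remark 1.** Let $\bar\lambda=\alpha-\mathbf E[\omega]$. Claim 1 holds for $w(t)=t$ on all of $\mathbb R$. In (8), drop the maximum with zero. Lemma 2 then holds with $T(0)\le0$ and
$$W=\bar\lambda T(0)+\int_0^AR(q,T'(q))\,dq.$$
Restricting $\lambda$ to $[0,\bar\lambda]$ in (6) gives (5) with upper limit $\bar\lambda$. The right side of (9) becomes $k(s)+T(0)$. After integration over $s\in[0,\bar\lambda]$, the terms in $T(0)$ cancel, which gives the upper bound.

The arguments for (IC), (IR), (TU), and attainment apply to $T^*=\sup_{\lambda\in[0,\bar\lambda]}T_\lambda$, now with $D(0)=-k(s)-T^*(0)$. ∎

### A.3 Proof of Theorem 2

For a function $U$ on $\Theta$, write
$$\beta_U(\theta)=\big(U'(\theta),\ \theta U'(\theta)-U(\theta)\big).$$
This expression is linear in $U$. Let $\mathcal K$ be the set of continuous, convex, nonnegative $U$ with $\beta_U(\theta)\in Z(\theta)$ almost everywhere.

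The correspondence $Z$ has a closed graph. Each $Z(\theta)$ is convex and upward closed in $[0,v(A)]\times\mathbb R_+$. Put $\psi=cv^{-1}$ and $\chi=-w^{-1}$. Then $\psi$ is strictly convex and $\chi$ is convex.

**Claim 2.** *The set $\mathcal K$ consists of the nonnegative utility profiles of mechanisms satisfying (IC), (LS), and (TU). It is convex and compact in the uniform norm, and its largest element is $\bar U(\theta)=\theta v(A)$. Welfare is the continuous functional*
$$W(U)=\int_\Theta\big[\omega U-\alpha\psi(U')-\alpha\chi(\theta U'-U)\big]\,dF.\tag{11}$$
*Any two maximizers of $W$ over a convex subset of $\mathcal K$ differ by a constant. They coincide if $\chi$ is strictly convex.*

*Proof.* Under (IC), $U$ is a maximum of affine functions with bounded slopes, and $\beta_U=(v(q),w(t))$ wherever $U$ is differentiable. This gives (11). Conversely, given $U\in\mathcal K$, assign bundles using one-sided derivatives. They lie in $Z(\theta)$ by the closed graph property. They satisfy (IC) because they correspond to supporting lines of $U$.

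The set $\mathcal K$ is convex because each $Z(\theta)$ is. It is uniformly Lipschitz and bounded above by $\bar U$, which is the profile from giving everyone $A$ for free. Uniform convergence of convex functions implies almost everywhere convergence of their derivatives. Hence $\mathcal K$ is compact and $W$ is continuous.

Finally, averaging two maximizers strictly raises $W$ unless their derivatives agree almost everywhere. If $\chi$ is strictly convex, the second coordinates of $\beta$ must agree as well. ∎

The feasible set $\{U\in\mathcal K:U\ge U^P\}$ is convex and compact, and it contains $\bar U$. The lowest optimum $U^*$ therefore exists.

The next lemma is the main step. It holds for any weights $\omega$ and any convex $\psi$ and $\chi$ in (11).

**Lemma 3 (exchange).** *Let $U,V\in\mathcal K$, and let $I$ be a union of connected components of $\{\theta\in\Theta:U(\theta)>V(\theta)\}$. Let $N$ equal $V$ on $I$ and $U$ elsewhere. Let $U^-$ be the greatest convex minorant of $N$, and put $U^+=U+V-U^-$. Then:*

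*(i) $U^-\le N\le U$ and $U^+\ge V$, and $U^-=N$ at $\underline\theta$ and $\bar\theta$;*

*(ii) $U^-,U^+\in\mathcal K$;*

*(iii) $W(U^-)+W(U^+)\ge W(U)+W(V)$.*

*Proof.* The set $I$ is relatively open, and $U=V$ on its relative boundary. Hence $N$ is continuous and nonnegative. Its convex minorant is continuous and nonnegative, and it agrees with $N$ at the endpoints of $\Theta$. This proves (i).

The minorant is affine on each component $(a,b)$ of $\{U^-<N\}$. Call these components *bridges*.

*Bundles on a bridge.* Let $\ell$ be the affine function that equals $U^-$ on $(a,b)$. Then $\ell\le N\le U$ on $\Theta$.

Let $X$ denote $V$ if $a\in I$, and $U$ otherwise. In both cases, $X(a)=\ell(a)$ and $X\ge N>\ell$ just to the right of $a$. The convex function $X-\ell$ is therefore positive and nondecreasing on $(a,b]$.

Define $Y$ in the same way at $b$. Then $Y(b)=\ell(b)$, and $Y-\ell$ is positive and nonincreasing on $[a,b)$. Since $X(b)>Y(b)$, one of $X,Y$ is $U$ and the other is $V$.

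Consider points of differentiability in $(a,b)$. For $d=X-\ell$, we have $d'\ge0$, and convexity gives $\theta d'-d\ge(\theta-a)d'-d\ge0$. For $d=Y-\ell$, we have $d'\le0$ and $\theta d'-d\le0$. Thus, coordinate by coordinate,
$$\beta_Y\le\beta_{U^-}\le\beta_X.$$
Because $\beta_{U^+}=\beta_X+\beta_Y-\beta_{U^-}$, it satisfies the same bounds.

*Bundles off the bridges.* At a point $\theta$ outside every bridge, $U^-$ touches $V$ locally from below if $\theta\in I$, and it touches $U$ from below otherwise. At interior points where all three functions are differentiable, it follows that $\{\beta_{U^-},\beta_{U^+}\}=\{\beta_U,\beta_V\}$.

*Convexity of $U^+$.* At each interior point, some convex function touches $U^+$ locally from below. On a bridge, it is $U+V-\ell$. Off the bridges, it is $U$ if $\theta\in I$ and $V$ otherwise. So $U^+$ is continuous and has a local supporting line at every interior point.

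Such a function is convex. Otherwise, its excess over some chord would have a positive maximum. At the leftmost maximizer, the local supporting line of the excess would be horizontal. The maximum would then also be attained further left, a contradiction.

*Conclusion.* For almost every type, the two new bundles are either the old ones or lie coordinatewise between two ordered old ones. Since $Z(\theta)$ is upward closed, (ii) follows.

The new bundles also have the same sum as the old ones. By convexity, the sum of the $\psi$ terms and the sum of the $\chi$ terms in (11) both weakly fall. The sum of the terms in $\omega$ is unchanged. This proves (iii). ∎

**Lemma 4.** *Let $W_n\to W$ uniformly on $\mathcal K$. Let $g^n\to g$ in $[0,\bar U(\underline\theta)]\times[0,\bar U(\bar\theta)]$. If $B_n$ maximizes $W_n$ on $\mathcal K$ subject to the floors $g^n$, then every limit point of $(B_n)$ maximizes $W$ subject to the floors $g$.*

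*Proof.* Any limit point satisfies the floors $g$. Take any $V\in\mathcal K$ that also satisfies them. Let $\varepsilon_n\in[0,1]$ be the smallest number for which $V_n=(1-\varepsilon_n)V+\varepsilon_n\bar U$ satisfies the floors $g^n$.

An endpoint $e$ with $V(e)=\bar U(e)$ places no restriction on $\varepsilon_n$. Any other endpoint requires only
$$\varepsilon_n\ge\frac{g_e^n-V(e)}{\bar U(e)-V(e)}.$$
Hence $\varepsilon_n\to0$. Now pass to the limit in $W_n(B_n)\ge W_n(V_n)$. ∎

**Lower bound.** Let $B\ge U^P$ be a benchmark. Apply Lemma 3 to $(U,V)=(U^*,B)$ with $I=\{U^*>B\}$, so that $N=\min\{U^*,B\}$.

Since $U^P$ is convex and lies below $N$, we have $U^-\ge U^P$. Since $U^+\ge B$, the profile $U^+$ satisfies the floors of $B$, so $W(U^+)\le W(B)$. Lemma 3(iii) then gives $W(U^-)\ge W(U^*)$. Thus $U^-$ is optimal. As $U^*$ is the lowest optimum, $U^*\le U^-\le B$.

**Attainment when $\chi$ is strictly convex.** Let
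$$Q=[U^*(\underline\theta),\bar U(\underline\theta)]\times[U^*(\bar\theta),\bar U(\bar\theta)].$$
Each $g\in Q$ has a unique benchmark $B_g$. By compactness and Lemma 4, $B_g$ is continuous in $g$. I first establish the following property.

> $(\ast)$ Every component of $\{B_g>U^*\}$ contains an endpoint $e\in\{\underline\theta,\bar\theta\}$ with $g_e>U^*(e)$.

Suppose that a component $I$ does not. Apply Lemma 3 to $(U,V)=(B_g,U^*)$ and this $I$. At an endpoint $e\in I$, we have $U^-(e)=U^*(e)=g_e$. At an endpoint $e\notin I$, we have $U^-(e)=B_g(e)\ge g_e$. So $U^-$ satisfies the floors.

Moreover, $U^+\ge U^*\ge U^P$, so $W(U^+)\le W(U^*)$. It follows that $W(U^-)\ge W(B_g)$, and uniqueness gives $U^-=B_g$. But $U^-\le U^*<B_g$ on $I$. This contradiction proves $(\ast)$.

Now fix $\theta_0\in\Theta$, and define the continuous functions
$$d_{\underline\theta}(g)=\min_{[\underline\theta,\theta_0]}(B_g-U^*),\qquad d_{\bar\theta}(g)=\min_{[\theta_0,\bar\theta]}(B_g-U^*).$$
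Consider the map on $Q$ that replaces each $g_e$ by the point of $[U^*(e),\bar U(e)]$ nearest to $g_e-d_e(g)$. By Brouwer's theorem, it has a fixed point $g$.

If $d_e(g)<0$ for some $e$, then $g_e=\bar U(e)$. Type $e$ then receives $A$ for free, so (IC) forces $B_g=\bar U\ge U^*$. This contradicts $d_e(g)<0$. Hence $B_g\ge U^*\ge U^P$ on $\Theta$.

Suppose that $B_g(\theta_0)>U^*(\theta_0)$. By $(\ast)$, the component containing $\theta_0$ contains an endpoint $e$ with $g_e>U^*(e)$. It then contains the closed interval between $e$ and $\theta_0$, so $d_e(g)>0$. The map would therefore strictly lower $g_e$, a contradiction. Thus $B_g(\theta_0)=U^*(\theta_0)$.

**Attainment in general.** Keep $\mathcal K$ fixed and replace $\chi(m)$ by the strictly convex function $\chi(m)+e^{-m}/n$. The objective becomes
$$W_n=W-\frac\alpha nH,\qquad H(U)=\int_\Theta e^{U-\theta U'}\,dF.$$
Let $U_n$ maximize $W_n$ over $\{U\in\mathcal K:U\ge U^P\}$. The inequalities $W_n(U_n)\ge W_n(U^*)$ and $W(U_n)\le W(U^*)$ imply $H(U_n)\le H(U^*)$.

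Any limit point of $(U_n)$ is optimal for $W$, so it equals $U^*+\kappa$ for some constant $\kappa\ge0$. Since $H$ is continuous and $H(U^*+\kappa)=e^\kappa H(U^*)$, we must have $\kappa=0$. Hence $U_n\to U^*$.

The strictly convex case provides benchmarks $B_n$ for $W_n$ with $B_n\ge U^P$ and $B_n(\theta_0)=U_n(\theta_0)$. Pass to a subsequence along which these benchmarks and their floors converge. By Lemma 4, the limit $B$ is a benchmark for $W$. It satisfies $B\ge U^P$ and $B(\theta_0)=U^*(\theta_0)$. ∎

### A.4 Proof of Proposition 1

Divide each objective by its own $\alpha_i$, and call the results $W_1$ and $W_2$. They differ only in the weights on utility.

Apply Lemma 3 to $(U,V)=(U_1^*,U_2^*)$ with $I=\{U_1^*>U_2^*\}$. The convex function $U^{P_1}$ lies below both profiles, so $U^-\ge U^{P_1}$. Also, $U^+\ge U_2^*\ge U^{P_2}$. The ordering of the weights and the optimality of $U_2^*$ give
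$$W_1(U^+)-W_1(U_2^*)\le W_2(U^+)-W_2(U_2^*)\le0.$$
By Lemma 3(iii), $W_1(U^-)\ge W_1(U_1^*)$. So $U^-$ is optimal in the first environment, and $U_1^*\le U^-\le U_2^*$. ∎

### A.5 Proof of Theorem 3

(i) When $\rho=c$, all prices in (1) are at most $c$, so every rebate is zero. Theorem 1 gives
$$T_{\rm TU}(q)=\int_0^qp_{\rm TU}(y)\,dy,\qquad W_{\rm TU}=\int_0^AR(q,p_{\rm TU}(q))\,dq.$$
Subtract the second expression from (3).

(ii) By Section A.2, for almost every $q$ the price $p=T^{*\prime}(q)$ solves (1) with $\rho=\infty$ for some $\lambda\ge0$. Suppose that $p_{\rm TU}(q)<p\le c$. Then $p$ is admissible with topping up, and
$$R(q,p)\ge R(q,p_{\rm TU}(q))+\lambda\,[p-p_{\rm TU}(q)]\ge R(q,p_{\rm TU}(q)).$$
This contradicts the definition of $p_{\rm TU}(q)$ as the largest maximizer.

(iii) Let $z$ attain $k(0)$, so that $T_0(z)=T^*(z)=cz$. At each quantity, either $p_0>c$ or $p_0=p_{\rm TU}$. Hence $p_{\rm TU}\le\min\{p_0,c\}$, and for all $q\ge z$,
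$$T^*(q)\ge T_0(q)=cz+\int_z^qp_0(y)\,dy\ge T_{\rm TU}(q).$$
A type $\theta$ with $U^*(\theta)>U_{\rm TU}(\theta)$ must therefore choose a quantity below $z$ under the ban.

By (10), $z$ is a best quantity for $\theta'=x^*(z)$. Single crossing gives $\theta'\ge\theta$, so $\theta'\in\Theta$. Then
$$U^*(\theta')=u(z,\theta')-cz\le U^P(\theta'),$$
and (IR) makes this an equality. Finally, $\theta'\ne\theta$, because $U^*(\theta)>U_{\rm TU}(\theta)\ge U^P(\theta)$. ∎
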